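# Existence of optimal controls for all nonconvex control costs: an exact criterion for scalar semilinear equations.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems in which state and control enter additively, the state terms are twice differentiable, and the control acts on the whole domain. The state equation is scalar and semilinear, with a monotone nonlinearity and a linear part obeying the maximum principle. We prove that optimal controls exist for all control data with sources in a given range if and only if the state cost is a submodular function of the source. Otherwise existence fails already for two-valued controls with a linear cost. For the Dirichlet Laplacian in dimension $n\ge4$ the criterion is equivalent to concavity, so the method based on Bauer's principle cannot be improved there. For $n\le3$ it is strictly weaker and is expressed through the square of the Green function. One volume constraint makes concavity necessary for every $n\ge2$.

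**Key words.** optimal control, nonexistence, Bauer's extremal principle, submodularity, obstacle problem, Green function.

**Mathematics Subject Classification.** 49J20, 49J15, 49J30, 49J45.

## 1. Introduction.

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, and let $D,D'\subset\Omega$ be disjoint nonempty open sets with $\bar D\subset\Omega$. Given $M\ge0$ and $y_{\rm d},\ell\in L^\infty(\Omega)$, consider the problem

$$
(1.1)\quad\begin{cases}\text{Minimize}&\displaystyle\int_D(y-y_{\rm d})^2\,dx-M\int_{D'}y^2\,dx+\int_\Omega\ell u\,dx&\text{(cost functional)}\\ \text{subject to}&-\Delta y=u,\quad y|_{\partial\Omega}=0,&\text{(state equation)}\\ &u(x)\in\{-1,1\}\ \text{ a.e.}&\text{(control constraints)}\end{cases}
$$

The first term can reward fine mixtures of the two control values, and no choice of $M$ makes the cost concave. Nevertheless, for $n\le3$ there is a finite $M_*$ such that (1.1) is solvable for every $\ell$ exactly when $M\ge M_*$. For $n\ge4$, on the contrary, every $M$ admits an $\ell$ for which (1.1) has no solution.

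For linear dynamics, concavity in the state is a classical substitute for convexity in the control; see Cellina and Colombo [4] and Raymond [14]. Balder [1] derived such results from Bauer's extremal principle [2]. Roubíček [16] carried this scheme over to nonlinear equations. For the cost $\int g(x,y)+h(x,u)$ and the equation $\Delta y=G(x,y)+H(x,u)$ with $n\le3$, he proved existence when $g(x,\cdot)$ is uniformly concave, $g''\le-2\alpha$, with

$$
(1.2)\qquad \alpha(x)\ \ge\ \tfrac12\,\sup\|\lambda\|_\infty\,\sup_{|r|\le R}|G''(x,r)|.
$$

Here $\lambda$ runs through the adjoint states and $R$ bounds the states. For bounded controls, (1.2) does not involve $h$, and it involves $H$ and the constraints only through the range of the source $H(x,u)$. To find out how far a theorem of this kind can be improved, one has to answer two questions:

- Which pairs $(g,G)$ give existence for *all* control data with sources in a given range?
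- When does this property force the concavity required by Bauer's principle?

Later existence theorems analyse the maximum principle for the relaxed problem (Roubíček and Schmidt [17], Lou [11]) or use a Palais–Smale condition (Coron, Deng and Zhang [5]). They give sufficient conditions. Mazari-Fouquer and Nadin [12] determined, for parabolic equations, the sign of the second state derivative of the Hamiltonian wherever an optimal control is not bang-bang. Mukherjee and Panda [13] obtained supermodularity with respect to finitely many source amplitudes from sign conditions on a semilinear elliptic problem. We know of no earlier answer to the two questions.

Section 2 answers the first one: the exact condition is submodularity (Proposition 1). Its sufficiency combines two known ideas, concavity along nonnegative directions (cf. [3]) and the selection of a minimizer with extremal integral (cf. Zagatti [18]). The main point is necessity. We show that a state cost which is not submodular is strictly convex in all directions supported on the contact set of a certain obstacle problem (Lemmas 3 and 4). Section 3 extends the sufficiency to unbounded controls. Section 4 answers the second question and shows that the factor $\frac12$ in (1.2) is optimal.

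The results concern one elliptic, parabolic or ordinary differential equation, with somewhat smoother $g$ and $G$ than in [16]. Systems are not treated.

## 2. Main results.

Let $\Omega\subset\mathbb R^N$ be nonempty, bounded and open. We write $L^p=L^p(\Omega)$, and $L^\infty(E)$ denotes the bounded functions vanishing outside $E$. Integrals are over $\Omega$ unless indicated otherwise. The problem is

$$
(\mathsf P)\quad\begin{cases}\text{Minimize}&\displaystyle\int g(x,y(x))+h(x,u(x))\,dx&\text{(cost functional)}\\ \text{subject to}&Ay+G(x,y)=H(x,u),&\text{(state equation)}\\ &u(x)\in S(x)\ \text{ a.e.},&\text{(control constraints)}\\ &y\in L^\infty,\quad u:\Omega\to\mathbb R^m\text{ measurable.}\end{cases}
$$

Here $A$ is a closed, densely defined linear operator in $L^2$ with a bounded inverse. We assume:

(2.1a) For every $\varepsilon>0$, $(I+\varepsilon A)^{-1}$ exists on $L^2$, preserves order, and increases neither the $L^1$-norm nor the $L^\infty$-norm.

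(2.1b) For some $q\in(1,\infty)$, the restrictions of $A^{-1}$ and $(A^*)^{-1}$ to $L^\infty$ extend to compact operators $L^q\to L^\infty$.

Then $A^*$ satisfies (2.1) as well. The operators $(I+\varepsilon A)^{-1}$ are contractions in $L^2$ and converge strongly to $I$ as $\varepsilon\to0$. By the maximum principle and the global Hölder estimates [7, Chapter 8], [10, Chapter III], (2.1) holds in the following cases for any $q>\max(1,d/2)$:

- **(E)** $A=-\Delta$ with zero Dirichlet data on a bounded Lipschitz domain in $\mathbb R^n$, and $d:=n$.
- **(H)** $A=\partial_t-\Delta$ with zero initial and lateral data on a finite cylinder over such a domain, and $d:=n+2$.
- **(O)** $A=d/dt$ on $(0,T)$ with $y(0)=0$, and $d:=2$.

Primes on $g$ and $G$ denote derivatives in the state variable $r$. We assume:

(2.2) $g,G:\Omega\times\mathbb R\to\mathbb R$ are Carathéodory functions of class $C^2$ in $r$, and $G'\ge0$. On each set $\Omega\times[-R,R]$, both functions and their first two derivatives are bounded, and continuous in $r$ uniformly with respect to $x$.

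In the cases (H) and (O), multiplying the state by $e^{-\kappa t}$ reduces the condition $G'\ge-\kappa$ to $G'\ge0$. Assumptions (2.1) and (2.2) are in force throughout.

Fix $a,b\in L^\infty$ with $\operatorname{ess\,inf}(b-a)>0$. We call $(h,H,S)$ *admissible* if:

- $S$ is a bounded measurable multivalued mapping with nonempty compact values in some $\mathbb R^m$;
- $h,H$ are real Carathéodory functions with $a(x)\le H(x,s)\le b(x)$ and $|h(x,s)|\le h_0(x)$ for $s\in S(x)$, where $h_0\in L^1$.

The simplest instance is

$$
(\mathsf P_\ell)\qquad S(x)=\{a(x),b(x)\},\qquad H(x,s)=s,\qquad h(x,s)=\ell(x)s,\qquad \ell\in L^\infty .
$$

Put
$$V=\{v\in L^\infty;\ a\le v\le b\},\qquad V_0=\{v\in V;\ v(x)\in\{a(x),b(x)\}\text{ a.e.}\}.$$
Weak convergence always refers to $L^q$. The set $V$ is weakly compact. Every $v\in V$ is a weak limit of elements of $V_0$ with the same integral as $v$, as one sees by matching integrals on the cells of fine partitions.

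We begin with the standard facts about the state equation.

**Lemma 1.** (a) *If $0\le c\in L^\infty$, then $A+c$ satisfies (2.1). Its inverse $\Gamma_c$ satisfies $0\le\Gamma_cw\le\Gamma_0w$ for $w\ge0$, and*
$$
(2.3)\qquad \Gamma_{\tilde c}=\big(I-\Gamma_{\tilde c}(\tilde c-c)\big)\Gamma_c\qquad(0\le c,\tilde c\in L^\infty).
$$

(b) *For $v\in L^q$ the equation $Ay+G(\cdot,y)=v$, read as $y=\Gamma_0(v-G(\cdot,y))$, has exactly one solution $y_v\in L^\infty$. If $v\ge G(\cdot,0)$, then $y_v\ge0$.*

(c) *Put*
$$c_v=G'(\cdot,y_v),\quad K_v=\Gamma_{c_v},\quad \lambda_v=K_v^*g'(\cdot,y_v),\quad Q_v=g''(\cdot,y_v)-\lambda_vG''(\cdot,y_v).$$
*The state cost $F(v):=\int g(x,y_v)\,dx$ is of class $C^2$ on $L^q$, with*
$$
(2.4)\qquad F'(v)w=\int\lambda_vw,\qquad F''(v)[w_1,w_2]=\int Q_v\,(K_vw_1)(K_vw_2).
$$
*Weak convergence of $v$ implies $L^\infty$-convergence of $y_v,c_v,\lambda_v,Q_v$. Moreover, $F(v)$ and $F''(v)[w_1,w_2]$ are sequentially weakly continuous, jointly in all arguments.*

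*Proof.* (a) The positive operators $R_\delta=(A+\delta)^{-1}$ tend in norm to $\Gamma_0$ as $\delta\downarrow0$. Hence $\Gamma_0\ge0$ and $\Gamma_0-R_\delta=\delta\Gamma_0R_\delta\ge0$. With $\kappa=\|c\|_\infty$ we have the convergent series
$$(A+c+\delta)^{-1}=\sum_{j\ge0}R_{\delta+\kappa}\big((\kappa-c)R_{\delta+\kappa}\big)^j .$$
Termwise comparison with $c=0$ gives $0\le(A+c+\delta)^{-1}\le R_\delta\le\Gamma_0$. This proves (2.1a) for $A+c$. As the bound is uniform in $\delta$, it also proves that $\Gamma_c$ exists and $0\le\Gamma_c\le\Gamma_0$. Formula (2.3) is the resolvent identity. Together with its analogue for $A^*$, it gives (2.1b).

(b) Let $\bar c(y)=\int_0^1G'(\cdot,\theta y)\,d\theta$ and $\mathcal T y=\Gamma_{\bar c(y)}(v-G(\cdot,0))$. The map $\mathcal T$ has bounded range in $L^\infty$ and is continuous by (2.3). It is compact because $\mathcal Ty=\Gamma_0(v-G(\cdot,0)-\bar c(y)\mathcal Ty)$. Schauder's theorem gives a fixed point, which is a solution and has the asserted sign. Solutions $y,\tilde y$ for $v,\tilde v$ satisfy
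$$\tilde y-y=(I-\Gamma_cc)\Gamma_0(\tilde v-v),$$
where $c\ge0$ is a difference quotient of $G$. This gives uniqueness. By (2.1b), it also shows that $y_v$ converges in $L^\infty$ when $v$ converges weakly.

(c) The operator $I+\Gamma_0c$ has the inverse $I-\Gamma_cc$ on $L^\infty$. By the implicit function theorem, $v\mapsto y_v$ is of class $C^2$. Its first two derivatives are $K_vw$ and $-K_v\big(G''(\cdot,y_v)K_vw_1K_vw_2\big)$, which gives (2.4). The continuity assertions follow from (b), (2.1b) and (2.3). □

Recall that $F$ is *submodular* on $V$ if
$$F(\max(v_1,v_2))+F(\min(v_1,v_2))\le F(v_1)+F(v_2)\qquad\text{for all }v_1,v_2\in V.$$

**Lemma 2.** *$F$ is submodular on $V$ if and only if*
$$
(2.5)\qquad F''(v)[w_1,w_2]\le0\quad\text{for all }v\in V\text{ and all nonnegative }w_1,w_2\in L^\infty .
$$

*Proof.* We use the identity
$$F(v+w_1+w_2)-F(v+w_1)-F(v+w_2)+F(v)=\int_0^1\!\!\int_0^1F''(v+\sigma w_1+\tau w_2)[w_1,w_2]\,d\sigma\,d\tau .$$
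With $v=\min(v_1,v_2)$ and $w_i=v_i-v$, it shows that (2.5) implies submodularity.

Conversely, let $F$ be submodular. Applying the identity to small multiples of $w_1,w_2$, we get the inequality in (2.5) whenever $w_1w_2=0$ and $\operatorname{ess\,inf}(b-v)>0$. The second restriction is removed by continuity. To remove the first, apply the inequality to $\chi_kw_1$ and $(1-\chi_k)w_2$, where the $\chi_k$ are characteristic functions tending weakly to $\frac12$, and use Lemma 1(c). □

The next lemma is the central step. It turns one positive value of the second variation on nonnegative directions into positivity in all directions, of either sign, supported on a suitable set. The proof uses the Lewy–Stampacchia penalization (see [9, Chapter IV]) and a resolvent form of Picone's inequality.

**Lemma 3.** *Let $0\le c\in L^\infty$, $\Gamma=\Gamma_c$ and $Q\in L^\infty$. Suppose that $\int Q\,(\Gamma w_1)(\Gamma w_2)>0$ for some nonnegative $w_1,w_2\in L^\infty$. Then there are $\gamma>0$ and a set $E\subset\{Q>0\}$ of positive measure such that*
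$$
(2.6)\qquad \int Q\,(\Gamma w)^2\ \ge\ \gamma\int(\Gamma w)^2\qquad\text{for all }w\in L^\infty(E).
$$

*Proof.* Put $z=\Gamma w_1+\gamma$ and $f=(Q-\gamma)z$, where $\gamma>0$ is so small that $\int f\,\Gamma w_2>0$. We first solve the obstacle problem
$$
(2.7)\qquad \psi=\Gamma^*(\mu-f)\ge0,\qquad 0\le\mu\le f^+,\qquad \mu\psi=0 .
$$
Let $\eta$ be smooth and nonincreasing, with $\eta=1$ on $(-\infty,0]$ and $\eta=0$ on $[1,\infty)$. Apply Lemma 1(b) to the operator $A^*+c$ and the nondecreasing nonlinearity $-f^+(x)\eta(kr)$. It gives a bounded solution of
$$(A^*+c)\psi_k-f^+\eta(k\psi_k)=-f,$$
and $\psi_k\ge0$ because $-f\ge-f^+$. The functions $\mu_k=f^+\eta(k\psi_k)$ satisfy $0\le\mu_k\le f^+$ and $0\le\mu_k\psi_k\le f^+/k$. Along a subsequence, $\mu_k$ converges weakly and therefore $\psi_k=\Gamma^*(\mu_k-f)$ converges in $L^\infty$. The limits satisfy (2.7).

Let $E=\{\mu>0\}$. Then $E\subset\{f>0\}\subset\{Q>0\}$ and $\psi=0$ on $E$. Moreover,
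$$\int\mu\,\Gamma w_2=\int\psi w_2+\int f\,\Gamma w_2>0,$$
so $E$ has positive measure.

Now let $w\in L^\infty(E)$. Put
$$\zeta=\Gamma w,\qquad \rho=\zeta/z,\qquad \theta=\zeta^2/z,\qquad J=(I+\varepsilon(A+c))^{-1}.$$
The three functions are bounded, since $z\ge\gamma$. For each real number $t$ we have $\theta\ge2t\zeta-t^2z$, with equality at $x$ when $t=\rho(x)$. As $J$ preserves order, $J\theta\ge2tJ\zeta-t^2Jz$. Outside one null set this holds for all rational $t$, hence for all real $t$. Choosing $t=\rho(x)$, we obtain
$$\theta-J\theta\ \le\ 2\rho\,(\zeta-J\zeta)-\rho^2(z-Jz).$$
Here $\zeta-J\zeta=\varepsilon Jw$, and $z-Jz=\varepsilon Jw_1+\gamma(1-J1)\ge0$. Thus $\theta-J\theta\le2\varepsilon\rho Jw$.

Multiply this by $\psi\ge0$ and integrate. Since $\psi-J^*\psi=\varepsilon J^*(\mu-f)$, we get
$$\int(\mu-f)\,J\theta\ \le\ 2\int\psi\rho\,Jw .$$
As $\varepsilon\to0$, the right-hand side tends to $2\int\psi\rho w$, which vanishes because $\psi=0$ on $E$. Therefore
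$$\int(Q-\gamma)\zeta^2=\int f\theta\ \ge\ \int\mu\theta\ \ge\ 0.\qquad\square$$

The second assertion of the following lemma is needed only in Section 4.

**Lemma 4.** *Let $v_0\in V_0$, $\gamma>0$ and $|E_0|>0$. Suppose that*
$$
(2.8)\qquad F''(v_0)[w,w]\ge\gamma\|K_{v_0}w\|_2^2
$$
*for all $w\in L^\infty(E_0)$. Then $(\mathsf P_\ell)$ has no solution for some $\ell\in L^\infty$.*

*If (2.8) is assumed only for those $w\in L^\infty(E_0)$ with $\int w=0$, then $(\mathsf P_\ell)$ with the additional constraint $\int u=\beta$ has no solution for some $\ell\in L^\infty$ and some $\beta\in(\int a,\int b)$.*

*Proof.* For $E\subset E_0$ let $V_E=\{v\in V;\ v=v_0\text{ outside }E\}$. As $|E|\to0$, we have $c_v\to c_{v_0}$ and $Q_v\to Q_{v_0}$ in $L^\infty$, uniformly for $v\in V_E$. By (2.3),
$$\|K_vw-K_{v_0}w\|_2\le C\|c_v-c_{v_0}\|_\infty\|K_{v_0}w\|_2 .$$
We can therefore fix $E$ of positive measure such that $F''(v)[w,w]\ge\frac\gamma2\|K_{v_0}w\|_2^2$ for all $v\in V_E$ and all $w$ satisfying (2.8). As $K_{v_0}$ is injective, $F$ is strictly convex on $V_E$.

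Let $\bar v\in V_E$ be equal to $(a+b)/2$ on $E$. Put $\Lambda=\sup_{v\in V}\|\lambda_v\|_\infty$ and $\Psi(v)=F(v)-\int\lambda_{\bar v}v$. Then $\bar v$ is the only minimizer of $\Psi$ on $V_E$, and $\Psi$ is $2\Lambda$-Lipschitz on $V$ in the $L^1$-norm. Let $\sigma=0$ on $E$. Outside $E$, let $\sigma=1$ where $v_0=a$ and $\sigma=-1$ where $v_0=b$. Define
$$\ell=-\lambda_{\bar v}+(4\Lambda+1)\sigma .$$

For $v\in V$ put $\delta(v)=\int_{\Omega\setminus E}|v-v_0|=\int\sigma(v-\bar v)$. Resetting $v$ to $v_0$ outside $E$ gives $v'\in V_E$ with $\|v-v'\|_1\le2\delta(v)$. Hence
$$
(2.9)\qquad F(v)-F(\bar v)+\int\ell(v-\bar v)=\Psi(v)-\Psi(\bar v)+(4\Lambda+1)\delta(v)\ \ge\ \Psi(v')-\Psi(\bar v)+\delta(v).
$$
The right-hand side is positive unless $v=\bar v$. By weak density and continuity, the infimum of $F(v)+\int\ell v$ over $V_0$ equals its value at $\bar v$. Since $\bar v\notin V_0$, it is not attained.

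For the second assertion put $\beta=\int\bar v$ and intersect $V$, $V_0$ and $V_E$ with $\{\int v=\beta\}$. Only the construction of $v'$ changes. After resetting $v$ outside $E$, the integral differs from $\beta$ by at most $\delta(v)$. We correct it by moving the values on $E$ towards $a$ or towards $b$. Again $\|v-v'\|_1\le2\delta(v)$, and (2.9) applies. □

**Proposition 1.** *Under (2.1) and (2.2), the following statements are equivalent:*

(i) *$(\mathsf P)$ has a solution for every admissible triple $(h,H,S)$.*

(ii) *$(\mathsf P_\ell)$ has a solution for every $\ell\in L^\infty$.*

(iii) *$F$ is submodular on $V$.*

*Proof.* Clearly (i) implies (ii).

Suppose that (iii) fails. By Lemma 2, $F''(v_0)[w_1,w_2]>0$ for some $v_0\in V$ and bounded $w_1,w_2\ge0$. By weak density and Lemma 1(c) we may take $v_0\in V_0$. Lemma 3 with $c=c_{v_0}$ and $Q=Q_{v_0}$ gives (2.8), and Lemma 4 shows that (ii) fails.

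Finally, assume (iii) and let $(h,H,S)$ be admissible. Put
$$\varphi(x,\xi)=\min\{h(x,s);\ s\in S(x),\ H(x,s)=\xi\},\qquad\min\emptyset=+\infty .$$
This function and its convex envelope $\varphi^{**}$ in $\xi$ are normal integrands [15, Chapter 14]. The relaxed problem is
$$
(\mathsf{RP})\qquad\text{Minimize }\ \Phi(v):=F(v)+\int\varphi^{**}(x,v(x))\,dx .
$$
The functional $\Phi$ is proper, weakly lower semicontinuous on $V$, and infinite outside $V$. Its minimizers form a nonempty weakly compact set. Let $\bar v$ be a minimizer with the largest integral.

We claim that $\varphi^{**}(x,\bar v(x))=\varphi(x,\bar v(x))$ a.e. Every finite point of the graph of $\varphi^{**}(x,\cdot)$ is a convex combination of two points of the graph of $\varphi(x,\cdot)$. So wherever the claimed equality fails, $\varphi^{**}(x,\cdot)$ is finite and affine near $\bar v(x)$.

If this happened on a set of positive measure, there would be $\delta>0$ and a set $E$ with $|E|>0$ such that $\varphi^{**}(x,\cdot)$ is finite and affine on $[\bar v(x)-\delta,\bar v(x)+\delta]$ for all $x\in E$. By (2.5), the function $t\mapsto\Phi(\bar v+t1_E)$ would be concave on $[-\delta,\delta]$. Having a minimum at $0$, it would be constant. Then $\bar v+\delta1_E$ would be a minimizer with a larger integral, a contradiction.

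Filippov's measurable selection theorem now gives a control $\bar u$ with $\bar u(x)\in S(x)$, $H(\cdot,\bar u)=\bar v$ and $h(\cdot,\bar u)=\varphi^{**}(\cdot,\bar v)$. Its cost is $\min\Phi$. Any other control $u$ costs at least $\Phi(H(\cdot,u))$, so $\bar u$ is optimal. □

**Remark.** Assumption (2.1a) cannot be weakened to positivity of $A^{-1}$. Take $A=d^2/dt^2$ on $(0,3)$ with $y(0)=y'(0)=0$, so that $A^{-1}w(t)=\int_0^t(t-s)w(s)\,ds$. Let $G=0$ and $g=\frac12Q(t)r^2$, where $Q=40$ on $(1,\frac54)$ and $Q=-1$ elsewhere. As $w\ge0$ concentrates to a unit mass at $0$, we have $F''[w,w]\to\int Qt^2\ge10-9>0$. Hence $F$ is not submodular.

Yet every set $E$ of positive measure carries a bounded $w$ with $F''[w,w]<0$. If $E$ meets $(0,1)$ or $(\frac54,3)$ in positive measure, take $w\ne0$ on that intersection with $\int w=\int tw=0$. Then $A^{-1}w$ vanishes outside the interval. Otherwise $w=1_E/|E|$ gives $F''[w,w]\le\frac{10}{16}-\frac13(\frac74)^3<0$. With this $w$ in place of $1_E$, the last part of the proof above shows that (i) holds.

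## 3. A generalization: unbounded controls.

The existence proof used (2.5) only near the relaxed minimizers. This allows a local hypothesis and unbounded controls. Let $S$ now be measurable with nonempty closed values, and let $h,H$ be Carathéodory functions. Assume
$$
(3.1)\qquad h(x,s)\ge C_0|s|^p-h_0(x),\qquad |H(x,s)|^q\le h_0(x)+C_1|s|^p,\qquad g(x,r)\ge-h_0(x),
$$
where $p\ge1$, $C_0,C_1>0$ and $h_0\in L^1$. Controls are taken in $L^p(\Omega;\mathbb R^m)$.

**Proposition 2.** *Let (2.1), (2.2) and (3.1) hold, and let $\inf(\mathsf P)<\infty$. Suppose there is $\varepsilon>0$ such that $F''(H(\cdot,u))[w,w]\le0$ for every bounded $w\ge0$ and every feasible control $u$ with cost below $\inf(\mathsf P)+\varepsilon$. Then $(\mathsf P)$ has a solution.*

*Proof.* Define $\varphi$ and $\Phi$ as before. By (3.1), $\varphi(x,\xi)\ge(C_0/C_1)|\xi|^q-Ch_0(x)$. Hence $\Phi$ is coercive on $L^q$, and a minimizer $\bar v$ with the largest integral exists. The two-point representation of $\varphi^{**}$ remains valid by superlinearity [15, Corollary 3.47].

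Let $\Phi(v)<\infty$. By measurable selection, $(v,\varphi^{**}(\cdot,v))$ is a pointwise convex combination of $(H,h)(\cdot,u^1)$ and $(H,h)(\cdot,u^2)$, with measurable weights and selections $u^1,u^2$ of $S$. Partition $\Omega$ into countably many sets of diameter at most $1/k$ on each of which these two pairs are bounded. Lyapunov's convexity theorem gives $u_k(x)\in\{u^1(x),u^2(x)\}$ such that $(H,h)(\cdot,u_k)$ and $(v,\varphi^{**}(\cdot,v))$ have the same integral on each cell.

By (3.1), $u_k$ is bounded in $L^p$ and $H(\cdot,u_k)$ is bounded in $L^q$. Hence $H(\cdot,u_k)\to v$ weakly, and the cost of $u_k$ tends to $\Phi(v)$. It follows that $\inf(\mathsf P)=\min\Phi$. By Lemma 1(c), it also follows that $F''(v)[w,w]\le0$ for bounded $w\ge0$ whenever $\Phi(v)<\min\Phi+\varepsilon$. The proof of (iii)⇒(i) now applies, with $\delta$ decreased if necessary. □

Condition (1.2) makes $Q_v\le0$ along the controls concerned, which implies the hypothesis on $F''$. For data satisfying (2.2) and (3.1), the restriction $n\le3$ in [16] is therefore unnecessary.

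## 4. An application: the critical dimension.

We return to bounded controls and to the cases (E), (H) and (O). First observe that
$$
(4.1)\qquad F\text{ is concave on }V\iff Q_v\le0\text{ a.e. for every }v\in V .
$$
The implication from right to left follows from (2.4). For the converse, let $\zeta\in C_c^\infty(\Omega)$ and $w=(A+c_v)\zeta$. Concavity gives $\int Q_v\zeta^2=F''(v)[w,w]\le0$, first for $v$ in the $L^\infty$-interior of $V$ and then on $V$ by continuity. As $\zeta$ is arbitrary, $Q_v\le0$.

In high dimensions, the response to a source with small support is concentrated near that support. This leads to the following lemma.

**Lemma 5.** *Let $0\le c\in L^\infty$ and $\Gamma=\Gamma_c$, and let $Q\in L^\infty$ be positive on a set of positive measure. If $d\ge4$, then (2.6) holds for some $\gamma>0$ and some $E$ with $|E|>0$. In the case (E) with $n\ge2$, the same is true if (2.6) is restricted to functions with $\int w=0$.*

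*Proof.* We have $\Gamma1>0$ a.e., because $|\Gamma w|\le\|w\|_\infty\Gamma1$ and $\Gamma(L^\infty)\supset C_c^\infty(\Omega)$. By Lebesgue's differentiation theorem there is an open ball $B\subset\Omega$ with $\int_BQ(\Gamma1)^2>0$. Lemma 3, applied to $Q1_B$, gives $\gamma_0>0$ and $E_0\subset B$ of positive measure such that
$$
(4.2)\qquad \int_BQ(\Gamma w)^2\ge\gamma_0\|\Gamma w\|_2^2\qquad\text{for all }w\in L^\infty(E_0).
$$

Let $x_0\in E_0$ be a density point. Take a smooth cutoff function equal to $1$ for $|x-x_0|\le\frac12$ and supported in $|x-x_0|<1$. Let $\chi_j$ be this function contracted about $x_0$ by the factor $2^{-j}$ in space and, in the case (H), by $4^{-j}$ in time. The support of $\chi_j$ has measure $C2^{-jd}$, and the derivatives of different $\chi_j$ have disjoint supports. For large $k$ put
$$\chi=\frac1k\sum_{j=k+1}^{2k}\chi_j,\qquad E=E_0\cap\{\chi=1\}.$$
Then $|E|>0$.

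Let $w\in L^\infty(E)$, and put $\zeta=\Gamma w$, $\nu=\|\zeta\|_{L^2(\Omega\setminus B)}$ and $\pi=\Gamma^*(1_{\Omega\setminus B}\zeta)$. We have $\|\pi\|_2\le C\nu$ and $(A^*+c)\pi=0$ in $B$. Interior regularity gives $|\pi|+|\nabla\pi|\le C\nu$ in a fixed neighbourhood of $x_0$. Here $\nabla$ is the spatial gradient, and the constants do not depend on $w$ or $k$. Furthermore,
$$
(4.3)\qquad \nu^2=\int\pi w=\int\pi\chi w=\int\zeta\,(A^*+c)(\pi\chi).
$$
The functions
$$(A^*+c)(\pi\chi_j)=\pi A^*\chi_j-2\nabla\pi\cdot\nabla\chi_j$$
have disjoint supports and $L^2$-norms at most $C\nu2^{j(2-d/2)}$. For $d\ge4$, (4.3) therefore gives
$$
(4.4)\qquad \nu\le Ck^{-1/2}\|\zeta\|_2 .
$$

In the case (E) with $\int w=0$, we may replace $\pi$ in (4.3) by $\tilde\pi=\pi-\pi(x_0)$. Then
$$(A+c)(\tilde\pi\chi_j)=\big(-\tilde\pi\Delta\chi_j-2\nabla\pi\cdot\nabla\chi_j\big)-c\,\pi(x_0)\chi_j .$$
The terms in parentheses have disjoint supports and norms at most $C\nu2^{j(1-n/2)}$. The last term has norm at most $C\nu2^{-jn/2}$. So (4.4) holds for $n\ge2$.

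In both cases, (4.2) and (4.4) give $\int Q\zeta^2\ge(\gamma_0-C/k)\|\zeta\|_2^2$. It remains to take $k$ large. □

For $d\le3$ the situation is different. The Hölder estimates quoted in Section 2 show that $\Gamma_0^*$ is compact from $L^2$ to $C(\bar\Omega)$, and so is $K_v^*=\Gamma_0^*(I-c_vK_v^*)$. Hence the Green function $\mathcal K_v$ of $A+c_v$, defined by
$$K_vw=\int\mathcal K_v(\cdot,x)w(x)\,dx,$$
gives a continuous map $x\mapsto\mathcal K_v(\cdot,x)$ from $\bar\Omega$ to $L^2$. This map does not vanish in $\Omega$, since the range of $K_v^*$ contains $C_c^\infty(\Omega)$.

**Proposition 3.** *Let (2.2) hold, and let $A$ be as in* (E), (H) *or* (O).

(a) *If $d\le3$, the statements* (i)–(iii) *of Proposition 1 hold if and only if, for every $v\in V$,*
$$
(4.5)\qquad \int Q_v(\xi)\,\mathcal K_v(\xi,x)^2\,d\xi\le0
$$
*for almost every $x$ with $Q_v(x)>0$. In that case (4.5) holds for all $x\in\Omega$.*

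(b) *If $d\ge4$, they hold if and only if $F$ is concave on $V$.*

*Proof.* (a) Assume (2.5), and take $w_1=w_2$ to be the normalized characteristic function of a ball shrinking to $x$. In the limit we obtain (4.5) at every $x\in\Omega$.

If (2.5) fails at some $v$, Lemma 3 gives a set $E\subset\{Q_v>0\}$ of positive measure. Let $x$ be a density point of $E$. Insert in (2.6) the normalized characteristic function of the intersection of $E$ with a ball shrinking to $x$. In the limit, the left-hand side of (4.5) is at least $\gamma\|\mathcal K_v(\cdot,x)\|_2^2>0$. So (4.5) fails almost everywhere on $E$.

(b) If $F$ is concave, then (4.1), (2.4) and the positivity of $K_v$ give (2.5). If it is not, then (4.1) and Lemma 5 give $v$ and $E$ with $F''(v)[1_E,1_E]>0$, so (2.5) fails. □

In the case (O), the integral in (4.5) is $\int_t^TQ_v(\tau)\exp(-2\int_t^\tau c_v)\,d\tau$, the quantity in Jacobson's necessary condition for singular controls [8]. The last sentence of (a) is a maximum principle for the squared Green function. For Brownian Green functions, principles of this type are due to Dellacherie, Duarte, Martínez, San Martín and Vandaele [6].

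Condition (4.5) can be checked from a priori bounds. Suppose that $Q_v\le\omega\in L^\infty$ and $c_v\le\kappa$ for all $v\in V$. Let $\mathcal G_0$ and $\mathcal G_\kappa$ be the Green functions of $A$ and $A+\kappa$. Since $\mathcal G_\kappa\le\mathcal K_v\le\mathcal G_0$ by (2.3), it suffices that
$$\int\omega^+(\xi)\,\mathcal G_0(\xi,x)^2\,d\xi\ \le\ \int\omega^-(\xi)\,\mathcal G_\kappa(\xi,x)^2\,d\xi\qquad\text{wherever }\omega(x)>0 .$$
Condition (1.2) corresponds to the case $\omega^+=0$.

For the Laplacian in dimensions two and three, this gain over concavity disappears once the volume is prescribed.

**Proposition 4.** *Let (2.2) hold, and let $A$ be as in* (E) *with $n\ge2$. The problem $(\mathsf P_\ell)$ with the additional constraint $\int u=\beta$ is solvable for all $\ell\in L^\infty$ and all $\beta\in[\int a,\int b]$ if and only if $F$ is concave on $V$.*

*Proof.* The extreme points of $\{v\in V;\ \int v=\beta\}$ belong to $V_0$. So concavity gives existence by Bauer's principle [2], which says that a concave lower semicontinuous function on a compact convex set attains its minimum at an extreme point.

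If $F$ is not concave, then $\operatorname{ess\,sup}Q_{v_0}>0$ for some $v_0\in V$, by (4.1). By weak density and Lemma 1(c) we may take $v_0\in V_0$. The second assertions of Lemmas 5 and 4 then give nonexistence. □

**Example 1.** In (1.1) we have $G=0$ and $Q_v=2(1_D-M1_{D'})$, so $F$ is never concave. For $n\ge4$, Proposition 3(b) gives, for every $M$, a function $\ell$ for which there is no solution. For $n\le3$, Proposition 3(a) shows that solutions exist for all $\ell$, and indeed for all admissible $(h,H,S)$, exactly when
$$M\ \ge\ M_*:=\max_{x\in\bar D}\ \frac{\int_D\mathcal G_0(\xi,x)^2\,d\xi}{\int_{D'}\mathcal G_0(\xi,x)^2\,d\xi}.$$
This number is finite, because both integrals are continuous and positive on $\bar D$.

For instance, let $\Omega=(-1,1)$, $D=(-\frac12,\frac12)$ and $D'=\Omega\setminus\bar D$. For $x\in D$,
$$12\int(1_D-M1_{D'})\,\mathcal G_0(\cdot,x)^2=2(1-x^2)^2-\tfrac14(M+1)(1+x^2),$$
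so that $M_*=7$.

**Example 2.** In no dimension can the factor $\frac12$ in (1.2) be replaced by a number $\vartheta\in(0,\frac12)$. Let $\tau=\Gamma_01$, fix $\vartheta'\in(\vartheta,\frac12)$, and put $\alpha_0=\vartheta'\max\tau$. Let $B$ be a small ball around a maximum point of $\tau$. Choose a smooth, bounded, nondecreasing function $G_0$ equal to $r-r^2/2$ near $0$, and a smooth compactly supported function $\eta$ equal to $1$ near $0$. Put
$$G(x,r)=1_B(x)G_0(r),\qquad g(x,r)=\eta(r)\big(r-\alpha_01_B(x)r^2\big),\qquad b=-a=\delta .$$

For small $\delta$ all states are close to $0$. There $g$ is concave with modulus $\alpha=\alpha_01_B$, and $|G''|=1_B$. As $\delta$ and the radius of $B$ tend to $0$, we have $\lambda_v\to\tau$ in $L^\infty$, uniformly in $v\in V$. So, when both are small, (1.2) holds with $\vartheta$ in place of $\frac12$.

However, $Q_v=1_B(\lambda_v-2\alpha_0)$ is then positive on $B$ and zero elsewhere. Thus $F''(v)[1,1]>0$, and by Lemma 2 and Proposition 1 some problem $(\mathsf P_\ell)$ has no solution.
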